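# Tight Approximation Guarantees for Improving Bandits with Higher-Order Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

In the improving multi-armed bandits problem, each of $k$ arms has a reward that grows with the number of times it is pulled. For concave rewards, the best approximation factor over $T$ steps is $\Theta(\sqrt k+k/T)$. Many reward curves satisfy more than concavity: their first $d$ differences alternate in sign, often for every $d$. We show that for such curves, observed with $b$ bits of relative precision, the best randomized factor is
$$\Theta\left(1+\frac kT+\Big(\frac{k^2}{T}\Big)^{1/3}+\sqrt{\frac{k}{\min\{d,b\}}}\right)$$
for all $k,T,d,b$. We also determine the deterministic factor for $T\ge2k$. Finally, we give one algorithm that attains the randomized bound without knowing $d$, $b$, $T$, or the scale of the rewards.

## 1 Introduction

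An improving bandit models the division of effort among options that get better with use. The $t$-th pull of arm $i$ pays $f_i(t)$, where $f_i$ is an unknown nondecreasing function, and we have $T$ pulls to spend on $k$ arms. The usual assumption is diminishing returns, that is, concavity. Under it, Blum and Ravichandran [1] proved that every randomized algorithm loses a factor $\Omega(\sqrt k)$ relative to the best arm, and they nearly matched this bound.

In their hard instance, all arms climb the same straight line until all but one stop without warning. The applications that motivate the problem suggest curves of another kind. Examples include:

- power laws such as $1-(1+t)^{-\alpha}$;
- the loss removed by $t$ steps of gradient descent, with a fixed stable step size, on a least-squares problem;
- the expected best of $t$ independent attempts at a task.

Each is a nonnegative mixture of the curves $1-x^t$, $0\le x\le1$. So the returns diminish, the amounts by which they diminish also diminish, and so on to every order. This leads to our question: *how many orders of diminishing returns does it take to break the $\sqrt k$ barrier, and must the algorithm know how many it has?*

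Say that a curve has *order* $d$ if its first $d$ differences alternate in sign, starting with a nonnegative one. Order 2 is the usual model. High differences are sensitive to error, so we also allow a relative error of $2^{-b}$ in each observation. Put
$$D=\min\{d,b\},\qquad \Gamma=\Gamma(k,T,D)=\max\left\{1,\ \frac kT,\ \Big(\frac{k^2}T\Big)^{1/3},\ \sqrt{\frac kD}\right\}.$$
We prove three results, all with absolute constants.

1. The optimal randomized approximation factor is $\Theta(\Gamma)$ (Corollary 3.3 and Theorem 4.4).
2. For $T\ge 2k$, the optimal deterministic factor is $\Theta(1+k^2/T+k/D)$ (the same two statements).
3. One algorithm, given only $k$, achieves $O(\Gamma)$ for all $d$, $b$ and $T$ simultaneously (Theorem 5.3).

Thus no fixed order breaks the barrier, and one more order is worth about as much as one more bit of precision. With all orders and exact observations, the factor is $\Theta((k^2/T)^{1/3})$ for $\sqrt k\le T\le k^2$ and is constant for $T\ge k^2$. In this case, for $T\geq 2k$, randomization takes the cube root of the deterministic factor, whereas for concave curves it takes the square root.

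Behind these bounds is the fact that $n$ pulls determine a curve, up to a constant factor, until about pull $n\min\{n,D\}$, and in general no further. The third result needs another idea. Different orders call for sampling different numbers of arms to different depths, and each choice can use the whole budget. We show that a suitable stopping rule makes the costs of all the valid choices summable.

**Related Work.** The problem is due to Heidari, Kearns and Roth [2]. Patil et al. [3] studied the deterministic factor $\Theta(k)$. Blum and Ravichandran [1] gave the randomized lower bound and an $O(\sqrt k\log k)$ algorithm. Li [4] removed the logarithm and obtained $\Theta(\sqrt k+k/T)$ at every horizon, also under the multiplicative errors introduced in the proceedings version of [1]. This is the case of our bound in which $D$ is constant.

Blum, Garicano, Ravichandran and Sharma [5] obtained better factors for curves lying above a power-law envelope of exponent $\beta<1$, and Li [4] showed how to adapt to $\beta$. That condition excludes linear arms, which ours allows. Appendix A gives the optimal factor under both conditions together.

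Our lower bound hides one good arm as in [1], using new curves. The sampling step of Algorithm 1 and its analysis are Li's probe-and-commit argument, applied to forecasts in place of observed rewards. Charging exploration time to an arm's increase in value, as we do in Section 5, is in the spirit of the analysis of random-marginal probing in [4]. Hyperband [6] also hedges between wide and deep sampling, at a logarithmic cost.

Our analytic tools have classical roots. These are the mixture representations of multiply monotone functions and sequences [7, 8], and the quadrature and Chebyshev-type extremal problems of moment theory [9]. Related extrapolation questions have been studied for unseen species [10], completely monotone functions [11], and pass@$k$ curves [12]. Mixtures of exponentials serve as a prior for learning curves in [13]. These works do not address approximation factors for improving bandits.

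## 2 Preliminaries

Write $\Delta f(t)=f(t+1)-f(t)$.

**Definition 2.1.** Let $d\in\{2,3,\dots,\infty\}$. A function $f$ on the nonnegative integers has *order $d$* if $f(0)=0$ and $(-1)^{j-1}\Delta^jf(t)\ge0$ for all $t\ge0$ and all integers $1\le j\le d$.

An instance consists of $k$ curves $f_i$ of order $d$, together with *reports* $\tilde f_i$ satisfying
$$|\tilde f_i(t)-f_i(t)|\le2^{-b}f_i(t),\qquad b\in\{1,2,\dots,\infty\}.$$
Both are fixed before play. The $t$-th pull of arm $i$ earns $f_i(t)$ and reveals $\tilde f_i(t)$. In particular, $f_i/2\le\tilde f_i\le3f_i/2$ always holds.

The optimal policy plays a single arm [2], so $\mathrm{OPT}=\max_i\sum_{t\le T}f_i(t)$. An algorithm has *approximation factor* $g$ if its expected reward is at least $\mathrm{OPT}/g$ on every instance.

We use two facts about a curve $f$ of order $d$. First, concavity gives $f(u)\ge(u/t)f(t)$ for $u\le t$. Second, $t\mapsto f(st)$ has order $d$ for every positive integer $s$, because a difference with step $s$ is a sum of shifted differences with step 1.

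Let $m=\max_if_i(T)$, attained by an arm $\star$. We may assume $m>0$. We have $\mathrm{OPT}\le mT$, while $T/2$ or more pulls of an arm $c$ earn at least $Tf_c(T)/8$. To achieve factor $O(g)$, it therefore suffices to select, within $T/2$ pulls, an arm $c$ with
$$\mathbb E[f_c(T)]=\Omega(m/g).\tag{1}$$

We also use the classical identity
$$\sum_{j=0}^{L-1}\frac1{\sin^2(\theta+j\pi/L)}=\frac{L^2}{\sin^2 L\theta}.\tag{2}$$

## 3 Lower Bound

We first construct a bounded curve that looks, for $n$ pulls, like one that grows linearly forever. We then hide the growing curve among copies of the bounded one.

**Lemma 3.1.** Let $n\ge0$ and $q=\min\{n,D\}$. There are curves $f,f^+$ of order $d$ such that $f(t)\le12nq$ and $f^+(t)\ge t$ for all $t$, and
$$|f^+(t)-f(t)|\le2^{-b}f^+(t)\qquad\text{for }t\le n.$$

*Proof.* For $n=0$, take $f=0$ and $f^+(t)=t$. Otherwise let $y_j=\sin^2(j\pi/2q)$ for $0\le j<2q$. If $p$ is a polynomial of degree less than $q$, then $p(\sin^2\theta)$ is a trigonometric polynomial in $2\theta$ of degree less than $q$. Its average over any $q$ equally spaced values of $2\theta$ is its constant term. Together with (2) at $L=q$ and $\theta=\pi/2q$, this gives
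$$\sum_{j\text{ even}}p(y_j)=\sum_{j\text{ odd}}p(y_j),\qquad\sum_{j\text{ odd}}\frac1{y_j}=q^2.\tag{3}$$

Using the first case that applies, define
$$K(u,y)=\begin{cases}(1-y)^u&\text{if }q=n,\\ (1-uy/n)_+^{\,q-1}&\text{if }q=d,\\ e^{-quy/(11n)}&\text{if }q=b,\end{cases}$$
and set
$$f^+(t)=\sum_{u=0}^{t-1}\sum_{j\text{ even}}K(u,y_j),\qquad f(t)=\sum_{u=0}^{t-1}\sum_{j\text{ odd}}K(u,y_j).$$

In each case $(-\Delta)^iK(\cdot,y)\ge0$ for $0\le i\le d-1$. The first and third cases are geometric sequences. In the second, the $i$-th difference is an average of the $i$-th derivative, which has the required sign. So both curves have order $d$.

The term $y_0=0$ gives $f^+(t)\ge t$. For $0<y\le1$, the sum $\sum_{u\ge0}K(u,y)$ is at most $1/y$, $1+n/(qy)$ and $1+11n/(qy)$ in the three cases. Each is at most $12n/(qy)$, so (3) gives $f\le12nq$.

Now let $u<n$. In the first two cases, $K(u,\cdot)$ is a polynomial of degree less than $q$ on $[0,1]$. By (3), the curves then agree exactly through pull $n$. In the third case, $K(u,\cdot)$ is within $(q/11)^q/q!\le(e/11)^q\le4^{-q}$ of its Taylor polynomial of degree $q-1$. So for $t\le n$,
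$$|f^+(t)-f(t)|\le2q\,4^{-q}t\le2^{-b}f^+(t).\qquad\blacksquare$$

**Theorem 3.2.** For all $k,T,d,b$, there is a distribution over instances, all with the same value of $\mathrm{OPT}$, on which every deterministic algorithm has expected reward at most $49\,\mathrm{OPT}/\Gamma$.

*Proof.* Fix $n$ and take the curves of Lemma 3.1. Give $f^+$ to a uniformly random arm and $f$ to the others. The good arm reports $f(t)$ for $t\le n$, and all other reports are exact. Then $\mathrm{OPT}\ge T^2/2$.

Consider the run in which every arm reports $f$. At most $T/(n+1)$ arms receive more than $n$ pulls. If the good arm is not among them, the real run makes the same pulls. Each then earns at most $24nq$, since $f^+(t)\le2f(t)$ for $t\le n$. Hence
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\frac{T}{k(n+1)}+\frac{48\,n\min\{n,D\}}T.\tag{4}$$

Taking $n=0$ gives the bound $T/k$. Next let $\rho=\max\{(k^2/T)^{1/3},\sqrt{k/D}\}$ and $n=\lfloor T\rho/k\rfloor$. The first term of (4) is at most $1/\rho$. If $\rho^3=k^2/T$, then $n^2\le T/\rho$. If $\rho^2=k/D$, then $nD\le T/\rho$. Either way, the second term is at most $48/\rho$. The ratio is also at most 1, which covers the remaining term of $\Gamma$. ∎

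**Corollary 3.3.** Every randomized algorithm has approximation factor at least $\Gamma/49$. Every deterministic algorithm has factor at least $\max\{1,k^2/T,k/D\}/48$.

*Proof.* The first claim follows by Yao's principle. For the second, take $n=\lfloor T/k\rfloor$. Some arm receives at most $n$ pulls when every arm reports $f$. Making it the good arm removes the first term of (4). ∎

## 4 Upper Bound

In this section the algorithm knows $D$ and $T$. Section 5 removes both assumptions.

Call a power of two $q$ *valid* if $q\le\max\{2,D/10\}$. For powers of two $q$ and $H\ge q^2$, we will define the *$(q,H)$-forecast* of an arm. It is a pair of numbers $(S,U)$ computed from the first $H/q$ reports. When $q$ is valid, the *score* $S$ approximates $f(H)$, and $U/H$ controls the later growth of $f$. Only Section 5 uses $U$.

**Algorithm 1: Forecast and commit** (parameters $\rho\ge1$ and $N\le k$).

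1. Let $H$ be the largest power of two not exceeding $\max\{1,T/\rho\}$. Let $q$ be the largest valid power of two with $q^2\le H$.
2. Choose $N$ distinct arms uniformly at random. Pull each $H/q$ times and compute its $(q,H)$-forecast.
3. Spend the remaining time on a sampled arm with the highest score.

To construct forecasts, we decompose a curve into simple pieces. Fix $q\ge1$. For an integer $M\ge q$, put
$$y=\frac qM,\qquad\varphi_M(t)=1-\binom{M-t}q\Big/\binom Mq,$$
with the convention $\binom xq=0$ for $x<q$. This is the probability of seeing a marked ball within $t$ draws without replacement from $M$ balls, of which $q$ are marked. Until one is seen, each draw succeeds with probability at least $y$. With a union bound, this gives
$$\tfrac12\min\{1,ty\}\le\frac{ty}{1+ty}\le1-(1-y)^t\le\varphi_M(t)\le\min\{1,ty\}.\tag{5}$$

The next claim is a form of the representation in [7, 8].

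**Claim 4.1.** If a non-strict homogeneous linear inequality in finitely many values of a curve holds for every $\varphi_M$, $M\ge q$, then it holds for every curve of order $q+1$.

*Proof.* Let $f$ have order $q+1$, and put $g_j=(-\Delta)^j\Delta f\ge0$ for $0\le j\le q$. The sequence $g_0$ decreases to a limit $w\ge0$, so $g_j(t)\to0$ for $j\ge1$. Summing tails $q$ times gives
$$\Delta f(t)=w+\sum_{u\ge t}\binom{u-t+q-1}{q-1}g_q(u).$$
Substituting $M=u+q$ and summing over $t$, we get
$$f(t)=wt+\sum_{M\ge q}g_q(M-q)\binom Mq\varphi_M(t).$$
All coefficients are nonnegative, and $t=\lim_{M\to\infty}\varphi_M(t)/y$ by (5). ∎

Next we identify quantities that the first $q$ values of a curve reveal. Let $Q(y)=\prod_{i=0}^{q-1}(1-iy/q)$.

**Lemma 4.2.** Let $p$ be a polynomial of degree at most $q$, with $p(0)=1$ and $0\le p\le Q$ on $[0,1]$. There are coefficients $\alpha_1,\dots,\alpha_q$ with $\sum_t|\alpha_t|\le2\cdot8^q$ such that
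$$\sum_{t=1}^q\alpha_t\varphi_M(t)=1-\frac{p(y)}{Q(y)}\qquad\text{for all }M\ge q.$$

*Proof.* The function
$$P(M)=\binom Mq\frac{p(y)}{Q(y)}=\frac{M^q\,p(q/M)}{q!}$$
is a polynomial in $M$ of degree at most $q$. Therefore
$$(1-x)^{q+1}\sum_{j\ge0}P(q+j)x^j=\sum_{t=0}^q\alpha_tx^t$$
for some $\alpha_0,\dots,\alpha_q$. Dividing by $(1-x)^{q+1}$ and comparing coefficients gives $P(M)=\sum_t\alpha_t\binom{M-t}q$. That is,
$$\frac{p(y)}{Q(y)}=\sum_{t=0}^q\alpha_t\,(1-\varphi_M(t)).$$
Letting $M\to\infty$ shows that $\sum_{t=0}^q\alpha_t=1$, and the identity follows. Finally,
$$\sum_t|\alpha_t|\le2^{q+1}\sum_{j=0}^q\binom{q+j}q=2^{q+1}\binom{2q+1}q\le2\cdot8^q.\qquad\blacksquare$$

For a power of two $H$, we measure the growth of $f$ near time $H$ by
$$\Phi_f(H)=\sum_{t\in\{1,2,4,\dots,H/2\}}\frac tH\big(f(2t)-f(t)\big),$$
with $\Phi_f(1)=0$. Exchanging the order of summation and telescoping gives
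$$\sum_{H\in\{1,2,4,\dots,H'\}}\Phi_f(H)\le f(H').\tag{6}$$

**Lemma 4.3.** There are an absolute constant $C\ge1$ and forecasts, whose formulas depend only on $q$ and $H$, such that the following hold whenever $q$ is valid:

- (a) $f(H)\le S\le Cf(H)$;
- (b) $f(t)\le2S+(t/H)\,U$ for every positive multiple $t$ of $H$;
- (c) $U\le C\big(\Phi_f(H)+f(H)/q\big)$.

*Proof.* For $q\le2$, take $S=U=4\tilde f(H/q)$. Concavity gives $f(H)\le S\le6f(H)$, and all three claims follow. Now let $q\ge4$, so that validity means $d,b\ge10q$. Write $h=q^2$.

*Step 1: the polynomials.* Put $L=q/4+1$ and $\kappa=(L^2-1)/3$, so that $h/48\le\kappa\le h/16$. With $y=\sin^2\theta$ and $0\le\theta\le\pi/2$, the normalized Fejér kernel
$$F(y)=\frac{\sin^2L\theta}{L^2\sin^2\theta}=\frac1{L^2}\sum_{|j|<L}(L-|j|)\cos2j\theta$$
is a polynomial in $y$ of degree $q/4$, nonnegative on $[0,1]$. We claim that
$$1-\kappa y\le F(y)\le\frac1{1+\kappa y}.\tag{7}$$

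The lower bound follows from $1-\cos2j\theta\le2j^2y$ and $\sum_{|j|<L}(L-|j|)j^2=L^2\kappa/2$. For the upper bound we need
$$\frac{L^2}{\sin^2L\theta}-\frac1{\sin^2\theta}\ge\kappa.$$
On $|\theta|<\pi/L$, the left side is even, is convex by (2), and tends to $\kappa$ at 0. For $\pi/L\le\theta\le\pi/2$, we have $\sin\theta\ge2/L$, so the left side is at least $3L^2/4$. This proves (7).

Let $B(y)=(1-y)^{q/2}/Q(y)$. Since $(1-y)^{i/q}\le1-iy/q\le1$, we have $(1-y)^{q/2}\le B\le1$. So Lemma 4.2 applies to both $(1-y)^{q/2}F$ and $(1-y)^{q/2}F^2$. It gives linear forms $E_1,E_2$ in the first $q$ values of a curve. With $W=E_2-E_1$, they satisfy
$$E_1(\varphi_M)=1-BF,\qquad W(\varphi_M)=BF(1-F)\ge0.$$
From (7) and $B\ge1-qy/2$, we obtain
$$\frac{\min\{1,hy\}}{49}\le1-F\le1-BF\le\min\Big\{1,\frac{hy}4\Big\}.\tag{8}$$

*Step 2: three inequalities.* We show that every curve $g$ of order $q+1$ satisfies
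$$g(h)/49\le E_1(g)\le2g(h),\tag{9}$$
$$g(t)\le2g(h)+70\,(t/h)\,W(g)\quad\text{for all }t,\tag{10}$$
$$W(g)\le48\big(48\,\Phi_g(h)+4g(1)/h\big).\tag{11}$$
By Claim 4.1, we may take $g=\varphi_M$. Then (9) follows from (5) and (8).

For (10), if $hy>1$, then $g(t)\le1\le2g(h)$. If $hy\le1$, then (8) gives $W(g)\ge\frac34\cdot\frac{hy}{49}\ge\frac{hy}{70}$, while $g(t)\le ty$.

For (11), inequality (7) gives
$$W(g)\le\min\Big\{\kappa y,\frac1{\kappa y}\Big\}\le48\,\omega,\qquad\text{where }\omega=\min\Big\{hy,\frac1{hy}\Big\}.$$
If $y>1/2$, then $\omega\le2/h\le4g(1)/h$. Otherwise let $t$ be the largest power of two not exceeding $\frac12\min\{h,1/y\}$. The probability that the first marked ball appears in draws $t+1,\dots,2t$ is
$$g(2t)-g(t)\ge(1-ty)\big(1-(1-y)^t\big)\ge ty/3.$$
Since $t\ge\frac14\min\{h,1/y\}$, we get $\Phi_g(h)\ge t^2y/(3h)\ge\omega/48$. This proves (11).

*Step 3: the forecast.* Let $s=H/h$ and $g(t)=f(st)$. Then $g$ has order $q+1$, $g(h)=f(H)$, and $\Phi_g(h)\le\Phi_f(H)$. Evaluate $E_1$ and $E_2$ on the reports $\tilde f(s),\tilde f(2s),\dots,\tilde f(qs)$, obtaining $\tilde E_1$ and $\tilde E_2$. This uses $qs=H/q$ pulls. Each evaluation has error at most
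$$2\cdot8^q\,2^{-b}f(qs)\le2^{1-7q}f(qs).$$
Set
$$S=50\tilde E_1,\qquad U=70(\tilde E_2-\tilde E_1)+\tilde f(qs)/q.$$
As $q\ge4$, inequality (9) gives $f(H)\le S\le101f(H)$, which is (a). Since $140\cdot2^{1-7q}\le1/(2q)$, we also have
$$70\,W(g)\le U\le70\,W(g)+2f(H)/q.$$
Now (10) gives (b), and (11) gives (c). ∎

**Theorem 4.4.** Given $k,T,D$, a randomized algorithm achieves factor $O(\Gamma)$. If $T\ge2k$, a deterministic algorithm achieves factor $O(1+k^2/T+k/D)$.

*Proof.* Consider Algorithm 1. We have $T/(2\rho)<H\le T$. By maximality of $q$, either $4q^2>H$ or $q>D/20$. So the number of pulls per sampled arm satisfies
$$H/q\le\max\Big\{1,\ 2\sqrt{T/\rho},\ \frac{20T}{\rho D}\Big\}.\tag{12}$$

Let $A$ be the set of arms other than $\star$ whose score is at least that of $\star$. The instance determines this set. If the sample meets $A$, then Lemma 4.3(a) shows that the selected arm $c$ has
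$$f_c(T)\ge f_c(H)\ge f_\star(H)/C\ge m/(2C\rho).$$
Conditioned on missing $A$, the sample contains $\star$ with probability at least $N/k$, and in that case $c=\star$. Therefore
$$\mathbb E[f_c(T)]\ge m\min\Big\{\frac1{2C\rho},\ \frac Nk\Big\}.\tag{13}$$

For the randomized bound, take $\rho=\Gamma$ and $N=\lfloor k/(40\Gamma)\rfloor$. If $N=0$, play one uniformly random arm instead, which has factor at most $k<40\Gamma$. Otherwise $N\ge k/(80\Gamma)$. By the definition of $\Gamma$, the right side of (12) is at most $20T\Gamma/k$. So sampling takes at most $T/2$ pulls, and (13) gives (1).

For the deterministic bound, take $N=k$ and $\rho=40\max\{1,k^2/T,k/D\}$. The right side of (12) is then at most $T/(2k)$, and (13) again gives (1). ∎

## 5 Removing Assumptions

The order of a curve concerns its whole future, so early pulls cannot confirm it. We now give an algorithm that does not use $d$ or $b$. We first assume that it knows $T$.

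If $T<36\sqrt k$, then $\Gamma(k,T,1)\le36k/T\le36\,\Gamma(k,T,D)$. So the algorithm of Theorem 4.4, run with $D=1$, already suffices. Assume from now on that $T\ge36\sqrt k$.

**Main Ideas.** We try the guesses $q=1,4,16,\dots$ in increasing order, so that invalid guesses cannot take time from valid ones. A small pilot sample provides a reward level $v$ that we can already attain, up to a constant. We stop examining an arm when the growth term in Lemma 4.3(b) falls to $v$ or below. By (6), an arm worth at most $v$ cannot show substantial growth at many time scales, so it cannot be expensive for many guesses. Finally, each guess nominates one arm, and we test the nominees by pulling them. This protects us against false forecasts.

Let $H_0$ be the largest power of two not exceeding $T/(36\sqrt k)$. Let $J\ge0$ be the largest integer with $8^J\le H_0$ and $4^J\le k$. For each *level* $j=0,\dots,J$, put
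$$q_j=4^j,\qquad\rho_j=\sqrt k/2^j,\qquad H_j=2^jH_0.$$
Then
$$q_j^2\le H_j,\qquad \rho_j\ge1,\qquad q_j\rho_j^2=k,\qquad T/72<\rho_jH_j\le T/36.\tag{14}$$
Let $\gamma=1/(16C)$.

The algorithm stores all reports. A procedure that needs the first $n$ reports of an arm is *charged* $n$ steps, even if some of them are already stored. Thus charges bound actual pulls, and no procedure changes what another one sees. Ties are broken by index.

**Algorithm 2: Unknown order and precision.**

1. **Pilot.** For each level $j$, draw $\lceil\sqrt{\rho_j}\rceil$ arms independently and uniformly. For each drawn arm $i$, record the *entry* $(i,\tilde f_i(H_j))$. Let $v$ be twice the largest value recorded.
2. **Screening.** For $j=0,\dots,J$ in order, screen each arm independently with probability $\gamma/\rho_j$.
   - To screen an arm, compute its $(q_j,H)$-forecast for $H=q_j^2,2q_j^2,4q_j^2,\dots$, stopping when $H=H_j$ or $(H_j/H)\,U\le v$.
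   - Its score at this level is the last $S$ computed. Its total charge is $H/q_j$ for the last $H$.
   - Halt all screening as soon as its total charge would exceed $T/4$.
3. **Trials.** For each level $j$ that was completed and screened at least one arm, take its highest-scoring arm $i$ and record the entry $(i,\tilde f_i(H_j))$.
4. **Commit.** Spend the remaining time on the arm of the entry with the largest value.

We have $\sum_j\rho_j^{-1/2}\le7/2$ and $\sum_j\rho_j^{-1}\le2$. By (14), the pilot costs at most $7T/36$ and the trials cost at most $2T/36$. So the algorithm commits within $T/2$ pulls.

### 5.1 The Total Cost of the Valid Levels

Let $\ell\le J$ be the largest level for which $q_\ell$ is valid. Then
$$\rho_\ell\le9\Gamma.\tag{15}$$
Indeed, at least one of $4^{\ell+1}>k$, $8^{\ell+1}>H_0$ and $4^{\ell+1}>D/10$ holds. These imply, respectively, $\rho_\ell<2$, $\rho_\ell<2(72k^2/T)^{1/3}$ and $\rho_\ell<\sqrt{40k/D}$.

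**Lemma 5.1.** If the limit of $T/4$ is ignored, the expected screening charge of levels $0,\dots,\ell$ is at most $T/16$.

*Proof.* Given $v$, let $H_{ij}$ be the value of $H$ at which screening arm $i$ at level $j$ would stop. By (14), the expected charge is
$$\sum_{j\le\ell}\frac\gamma{\rho_jq_j}\sum_{i=1}^k\mathbb E[H_{ij}]\le\frac{\gamma T}{36}\;\mathbb E\Big[\sum_{j\le\ell}\frac{H_{ij}}{H_j}\Big],$$
where on the right $i$ is uniform and independent of the pilot. We divide the levels into three groups.

*Levels with $f_i(H_j)>v$.* Here arm $i$ strictly beats all $\lceil\sqrt{\rho_j}\rceil$ pilot arms of level $j$ at time $H_j$. By exchangeability, this has probability at most $\rho_j^{-1/2}$. Since $H_{ij}\le H_j$, these levels contribute at most $7/2$ in expectation.

*Other levels that stop at the first forecast.* Each contributes $q_j^2/H_j=8^j/H_0$, for a total of at most $8/7$.

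*The remaining levels.* Here $f_i(H_j)\le v$, and the stopping test failed at $H=H_{ij}/2$. This forces $v>0$, since otherwise the reports and $U$ would be zero. Lemma 4.3(c) gives
$$\frac H{H_j}<\frac Uv\le C\Big(\frac{\Phi_{f_i}(H)}v+\frac1{q_j}\Big).$$
So either $H/H_j\le2C/q_j$ or $H/H_j\le2C\Phi_{f_i}(H)/v$.

The ratios $H/H_j$ of the first kind sum to at most $8C/3$. Group those of the second kind by the value of $H$. For fixed $H$ they are distinct powers of two, so they sum to at most $4C\Phi_{f_i}(H)/v$. Every $H$ that occurs has $f_i(H)\le v$. By (6), their sum over all $H$ is therefore at most $4C$. Since $H_{ij}=2H$, the third group contributes at most $14C$.

The three groups together contribute at most $19C$. So the expected charge is at most $\gamma CT=T/16$. ∎

### 5.2 Approximation Guarantee with Unknown Order

**Theorem 5.2.** For every $d$ and $b$, Algorithm 2 has approximation factor $O(\Gamma)$.

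*Proof.* Put
$$\mu=f_\star(H_\ell)\ge\frac m{72\rho_\ell},\qquad\tau=\frac\mu{8C}.$$
Fix all randomness except the coin that decides whether $\star$ is screened at level $\ell$. Call the execution in which it is not screened *Run 0*, and the other *Run 1*.

By Lemma 5.1 and Markov's inequality, with probability at least $1/2$ the full screening charge of levels $0,\dots,\ell$ in Run 0 is at most $T/8$. Suppose this holds. Screening $\star$ adds at most $H_\ell\le T/36$, so both runs complete level $\ell$. There are two cases.

*Case 1: some entry of Run 0 has value at least $\tau$.* Then Run 0 selects an arm $c$ with $f_c(T)\ge2\tau/3$. This run occurs with probability $1-\gamma/\rho_\ell\ge1/2$.

*Case 2: every entry of Run 0 has value less than $\tau$.* Then $v<2\tau\le\mu/2$. We show that Run 1, which occurs with probability $\gamma/\rho_\ell$, selects $\star$.

Let $S_\star$ be the score of $\star$ at level $\ell$. If its screening reaches $H_\ell$, then $S_\star\ge\mu$ by Lemma 4.3(a). If it stops earlier, then $\mu\le2S_\star+v$ by Lemma 4.3(b). Either way, $S_\star\ge\mu/4$.

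If level $\ell$ has a nominee $i$ in Run 0, its entry shows that $f_i(H_\ell)<2\tau$. By Lemma 4.3(a), its score is less than $2C\tau=\mu/4$. Hence $\star$ is the nominee of level $\ell$ in Run 1, and its entry has value at least $\mu/2>\tau$.

The two runs have the same pilot. Run 1 only adds a charge, so any other level that it completes is also completed in Run 0, with the same nominee. All other entries of Run 1 therefore have value less than $\tau$, and Run 1 selects $\star$.

Combining the cases and using (15), we obtain
$$\mathbb E[f_c(T)]\ge\frac12\min\Big\{\frac\tau3,\ \frac{\gamma m}{\rho_\ell}\Big\}=\Omega(m/\Gamma).$$
This is (1). ∎

### 5.3 Unknown Horizon

As in [1, 4], we finish by doubling.

**Theorem 5.3.** There is a randomized algorithm, given only $k$, whose approximation factor after $T$ steps is $O(\Gamma(k,T,\min\{d,b\}))$ for every $T$, $d$ and $b$.

*Proof.* Run phases of lengths $T'=1,2,4,\dots$, each with fresh randomness. In each phase, run the algorithm of this section for horizon $T'$, including the rule for $T'<36\sqrt k$. Requests for the first $n$ reports of an arm are answered from storage where possible. The selected arm then has the same distribution as in a fresh run, and earlier pulls can only increase its rewards.

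The last completed phase has $T'>T/4$. So $\max_if_i(T')\ge m/4$ and $\Gamma(k,T',D)\le4\Gamma(k,T,D)$. That phase alone earns $\Omega(mT/\Gamma(k,T,D))$ in expectation. ∎

## Appendix A: Adding an Envelope Condition

The bounds extend to the envelope condition of [5]. For constant $D$, the next theorem recovers the factor $\Theta(k^{\beta/(1+\beta)}+k/T)$ of [4, 5].

**Theorem A.1.** Let $0<\beta\le1$, and suppose every arm also satisfies $f_i(t)\ge(t/T)^\beta f_i(T)$ for $t\le T$. With the parameters known, the optimal randomized factor is $\Theta(\Gamma_\beta)$, where
$$\Gamma_\beta=\max\Big\{1,\ \frac kT,\ \Big(\frac{k^2}T\Big)^{\beta/(1+2\beta)},\ \Big(\frac kD\Big)^{\beta/(1+\beta)}\Big\}.$$

*Proof.* For the upper bound, run Algorithm 1 with $\rho=\Gamma_\beta^{1/\beta}$ and $N=\lfloor k/(40\Gamma_\beta)\rfloor$, playing one random arm if $N=0$. The right side of (12) is at most $20T\Gamma_\beta/k$. The envelope gives $f_\star(H)\ge m/(2\Gamma_\beta)$. So (13) holds with $\Gamma_\beta$ in place of $\rho$.

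For the lower bound, we first check that $f^\beta$ has order $d$ whenever $f$ does. Call a sequence $g$ *$a$-monotone* if $(-\Delta)^jg\ge0$ for $0\le j\le a$. Such sequences are closed under shifts, nonnegative combinations and limits. By the discrete Leibniz rule, they are also closed under products. So $e^{u\Delta f}-1$ is $(d-1)$-monotone for $u>0$. For $g=e^{-uf}$, the identity
$$-\Delta g(t)=g(t+1)\big(e^{u\Delta f(t)}-1\big)$$
then shows by induction on $a$ that $g$ is $d$-monotone. Thus $1-e^{-uf}$ has order $d$. For $\beta<1$, so does $f^\beta$, which is a positive multiple of $\int_0^\infty(1-e^{-uf})u^{-1-\beta}\,du$.

Now raise both curves of Lemma 3.1 to the power $\beta$. They satisfy the envelope condition because the original curves are concave. Their relative difference does not grow, since $|x^\beta-1|\le|x-1|$. As $\mathrm{OPT}\ge T^{1+\beta}/2$, inequality (4) becomes
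$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\frac T{k(n+1)}+48\Big(\frac{n\min\{n,D\}}T\Big)^\beta.$$
Taking $n=0$ gives the bound $T/k$. Let $r$ be the larger of the last two terms of $\Gamma_\beta$, and take $n=\lfloor Tr/k\rfloor$. Then $n\min\{n,D\}\le Tr^{-1/\beta}$, which gives the bound $49/r$. ∎

We do not claim that one algorithm attains $\Gamma_\beta$ for all $\beta$ and $D$ at once. At a fixed finite precision, Li [4] shows that adapting to $\beta$ already has a cost that grows with $k$.

## Appendix B: Maximum Reward Objective

All of our results also hold, up to constants, when the goal is the largest reward of a single pull, with benchmark $m$.

For the upper bounds, the largest reward is at least $\mathrm{ALG}/T$, and $\mathrm{OPT}\ge mT/2$ by concavity. For the lower bounds, the instances of Section 3 have $m\ge T$, and a run that misses the good arm never earns more than $24nq$ in one pull. So (4) bounds this ratio as well. The same argument applies after raising the curves to the power $\beta$.
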